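# On the Separation between Interval Bound Propagation and Tighter Relaxations in Certified Robust Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Bound Propagation (IBP) is the loosest relaxation in common use, yet training with it often gives more robust networks than training with tighter ones. This "paradox of certified training" has been attributed to the difficulty of optimizing tight bounds. We prove that it can occur even when both training problems are solved to global optimality. We consider a two-layer ReLU network with random sparse initialization, trained by gradient flow at a constant $\ell_\infty$ radius to predict one of $d$ input bits. IBP training reaches 100% robust test accuracy from $O(\log d)$ examples. Training with any relaxation that is exact when all neurons are stable, including CROWN and exact verification, certifies the whole training set but has robust test accuracy $o(1)$, even with $d/\log^2 d$ examples. We also prove a separation for Gaussian initialization at a small radius.

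## 1 Introduction

Small input perturbations can change the predictions of neural networks (Goodfellow et al., 2015). **Certified robust training** defends against them by minimizing an upper bound on the worst-case loss, computed from a relaxation of the network. IBP (Mirman et al., 2018; Gowal et al., 2018) keeps one interval per neuron. Tighter relaxations keep linear relations between neurons (Wong & Kolter, 2018; Zhang et al., 2018).

A tighter bound might be expected to be a better training objective. Experiments often show the opposite, which Jovanović et al. (2022) named the **paradox of certified training**. The prevailing explanation is that tight relaxations give losses that are hard to optimize.

However, two questions have remained open. First, to our knowledge there is no learning problem on which IBP training is proved to outperform training with tighter relaxations. Second, Baader et al. (2024) ask whether solving the harder optimization problems would in fact produce better networks.

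In this paper, we construct such a learning problem, and we show that the answer to the second question is negative in general. We start from an idea of Wang, Shi, Gu & Hsieh (2022), who treat the IBP bound as a network of its own and follow its training through a Gram matrix. The IBP loss at initialization contains a term that grows as $\epsilon\sqrt m$, for radius $\epsilon$ and width $m$, and this term confines their convergence theorem to very small radii. We show that the same term can make IBP generalize. It keeps all examples equally weighted for a long time, during which their noise averages out. Our contributions are as follows:

- We prove an exponential gap in sample size, $O(\log d)$ against $d/\log^2 d$, between IBP and every tight relaxation. The data, network, initialization, loss and optimizer are the same for all methods.
- We show that the gap is not a failure of optimization. The tight loss is convex on a region containing its whole trajectory, and with the hinge loss all methods reach zero loss in finite time.
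- We show that the paradox also occurs with Gaussian initialization and gradient descent, where IBP is robust and the standard tighter relaxations predict at chance level.

**Notation.** We write $\sigma(z)=\max(z,0)$, $\mathbb 1(\cdot)$ for indicators, and $e_j$ for coordinate vectors. The vector $x_I$ is $x$ with the coordinates outside $I$ set to zero. For a matrix $W$ with rows $w_1,\dots,w_m$, let $\|W\|_{\rm av}=\frac1m\sum_r\|w_r\|_1$. Asymptotics are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants $C,c>0$ may change between lines. They depend only on the fixed parameters $k$ and $\epsilon$ below, and are absolute in Section 5 and Appendix B.

## 2 Related Work

### 2.1 The Paradox of Certified Training

Lee et al. (2021) related the success of IBP to the smoothness of its loss. Jovanović et al. (2022) identified discontinuity and sensitivity as obstacles for tighter relaxations. They also observed that the best certified accuracy attainable on a given dataset can only improve with tightness. Balauca et al. (2025) showed that smoothing the loss mitigates these obstacles. These works study the loss surface and give no guarantee on the test accuracy of trained networks.

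Mao et al. (2024) compared IBP with exact bounds on deep linear networks and showed that tight IBP bounds require strong regularization. The two penalties in our Lemma 1 are the ReLU counterparts of their box radii. We determine what each penalty does to the outcome of training.

### 2.2 Convergence and Generalization of Robust Training

Gao et al. (2019) proved that adversarial training converges for wide networks, and Wang, Shi, Gu & Hsieh (2022) did so for IBP. Both results concern training error. Rice et al. (2020) documented robust overfitting. Wang, Ullah, Mianjy & Arora (2022) showed that networks close to a Gaussian initialization are not robust, and our Lemma 6 is a statement of the same kind.

### 2.3 Sparsity and Sample Complexity

The link between $\ell_\infty$ robustness and $\ell_1$ penalties is classical for linear models (Goodfellow et al., 2015). Ng (2004) proved a gap of $\log d$ against $d$ between $\ell_1$-regularized and rotation-invariant learners. His lower bound does not apply here, since none of our methods is rotation invariant. We borrow the comparison with a reference solution from Ji & Telgarsky (2020), and the cone argument for the Lasso from Bickel et al. (2009).

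## 3 Preliminaries

### 3.1 Neural Networks

We use the network
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),$$
and train only $W\in\mathbb R^{m\times d}$.

**Assumption 1.** Test inputs are uniform on $\mathcal Q=\{\pm1\}^d$, and the label $y$ of $x$ is its first coordinate. The training set $\{(x_i,y_i)\}_{i=1}^n$ consists of $n/2$ independent uniform examples from each class.

**Assumption 2.** An odd integer $k$ and a radius $0<\epsilon\le 1/(10k)$ are fixed. Each $a_r$ is a uniform sign. Each $w_r(0)$ has a uniformly random support $J_r$ of size $k$ and uniform signs on it. All these choices are independent of each other and of the data.

The initialization carries no information about which coordinate is the label.

The loss $\ell$ is either the logistic loss $\log(1+e^{-u})$ or the hinge loss $\sigma(1-u)$. For both, and for every $p\in-\partial\ell(u)$,
$$\sigma(-u)\le\ell(u)\le\min\{1+\sigma(-u),\,e^{-u}\},\qquad \max\{1-e^{u},\,\tfrac12\min(1,\ell(u))\}\le p\le1. \tag{1}$$

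### 3.2 Certified Robust Training

The exact margin and the IBP margin at radius $\rho$ are
$$\tilde u_\rho(W,x)=\min_{\|\Delta\|_\infty\le\rho}yf(W,x+\Delta),\qquad \underline u_\rho(W,x)=\frac1{\sqrt m}\sum_r ya_r\,\sigma\big(w_r^\top x-ya_r\rho\|w_r\|_1\big).$$
We omit $\rho$ when it equals $\epsilon$. The **true robust accuracy** at radius $\rho$ is $\Pr_x(\tilde u_\rho(W,x)>0)$. It bounds the certified accuracy of every sound verifier from above.

A relaxation $\mathcal R$ provides a lower bound $u^{\mathcal R}\le\tilde u$, and certifies $x$ if this bound is positive. Training with $\mathcal R$ minimizes
$$L(W)=\frac1n\sum_i\ell\big(u^{\mathcal R}(W,x_i)\big).$$
For IBP we write $\overline L$ for this loss and $\underline u_i=\underline u(W,x_i)$.

Neuron $r$ is *stable* at $x$ if $|w_r^\top x|>\epsilon\|w_r\|_1$. We call $\mathcal R$ **tight** if $u^{\mathcal R}(W,x)=\tilde u(W,x)$ whenever all neurons are stable at $x$. Every relaxation that Jovanović et al. (2022) compare with IBP is tight in this sense: hBox, DeepZ/Fast-Lin, CROWN/DeepPoly and CROWN-IBP (R). So is any bound that dominates one of them, such as the triangle relaxation or exact verification.

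### 3.3 Gradient Flow

A gradient flow is a locally absolutely continuous curve with $\dot W\in-\partial L(W)$ for almost every $t$, where $\partial$ is the Clarke subdifferential. We use the identity
$$\frac{d}{dt}L(W(t))=-\|\dot W(t)\|_F^2\quad\text{for almost every }t. \tag{2}$$
It holds for convex $L$, whose flow is unique. It also holds for locally Lipschitz functions definable in an o-minimal structure (Davis et al., 2020, Lemma 5.2 and Theorem 5.8), and $\overline L$ is such a function.

Since $\overline L$ is globally Lipschitz, its flows exist for all time. Our results hold for each of them. By the Clarke chain rule,
$$\dot w_r=\frac1{n\sqrt m}\sum_i p_iA_{ri}\,(a_ry_ix_i-\epsilon s_{ri}), \tag{3}$$
where $p_i\in-\partial\ell(\underline u_i)$, $A_{ri}\in\partial\sigma(w_r^\top x_i-y_ia_r\epsilon\|w_r\|_1)$ and $s_{ri}\in\partial\|w_r\|_1$. For any method, we write $\bar p=\frac1n\sum_ip_i$ for the mean of the loss slopes $p_i$ at its training margins.

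The loss of a tight relaxation may be discontinuous. We will show that its flow stays in an open set on which the loss is convex, so this causes no ambiguity.

### 3.4 Gram Matrix

Let $A_r(x)=\mathbb 1(w_r(0)^\top x>0)$ and $I_r=J_r\cup\{1\}$. Let $s_r=w_r(0)+\mathbb 1(1\notin J_r)\,a_re_1$. Define
$$\psi_r(x)=A_r(x)\,(a_ry\,x_{I_r}-\epsilon s_r),\qquad H_{ij}=\frac1m\sum_r\langle\psi_r(x_i),\psi_r(x_j)\rangle .$$
This is the IBP Gram matrix of Wang, Shi, Gu & Hsieh (2022), with neuron $r$ restricted to the coordinates $I_r$ and the sign pattern $s_r$. Their analysis uses its least eigenvalue, whereas ours uses its row sums.

## 4 Separation Analysis for Certified Training

Let $T_0=n^2\sqrt m$ and $T_1=e^{\sqrt d}$.

**Theorem 1 (Paradox of Certified Training).** *Under Assumptions 1 and 2, there is a constant $C_0=C_0(k,\epsilon)$ such that, if*
$$C_0\log d\le n\le d/\log^2d\qquad\text{and}\qquad d^3\le m\le e^{\sqrt d},$$
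*then the following hold with high probability.*

*(a) For all $t\in[T_0,T_1]$, gradient flow with IBP, and gradient flow with any tight relaxation, certifies every training example at radius $\epsilon$ by its own bound.*

*(b) For all $t\in[T_0,T_1]$, the IBP-trained network has true robust accuracy $1$ at radius $\epsilon$. Moreover, IBP certifies every point of $\mathcal Q$ at radius $0.99\epsilon$.*

*(c) For all $t\in[0,T_1]$, the network trained with any tight relaxation has true robust accuracy $o(1)$, even at radius $\epsilon/100$.*

*With the hinge loss, all these flows have zero loss at time $T_0$ and are constant afterwards, so (a)–(c) hold for all $t\ge T_0$.*

By (a), every method solves its training problem. By (b) and (c), the solutions have opposite behavior on new data. Part (c) concerns true robustness and includes all early times, so neither a stronger verifier nor early stopping helps.

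The rest of this section proves the theorem from a sequence of lemmas. They are stated under its hypotheses, for sufficiently large $C_0$ and $d$. Lemmas 2–9 are proved in Appendix A.

### 4.1 Stability of the Activation Patterns

Call neuron $r$ *frozen* if $\|w_r-w_r(0)\|_1<3/4$. Let $\mathcal K$ be the open convex set of matrices whose neurons are all frozen. Define
$$g(W,x)=\frac1{\sqrt m}\sum_ra_rA_r(x)w_r,\qquad g_0(x)=g(W(0),x).$$
Note that $g$ is linear in $W$.

**Lemma 1.** *A frozen neuron is stable at every $x\in\mathcal Q$, with activation state $A_r(x)$. For $W\in\mathcal K$, $x\in\mathcal Q$ and $\rho\le\epsilon$,*
$$\tilde u_\rho=yx^\top g(W,x)-\rho\|g(W,x)\|_1,\qquad \underline u_\rho=yx^\top g(W,x)-\frac\rho{\sqrt m}\sum_rA_r(x)\|w_r\|_1. \tag{4}$$

*Proof.* The number $w_r(0)^\top x$ is an odd integer. If $\|\Delta\|_\infty\le\epsilon$, then $w_r^\top(x+\Delta)$ differs from it by at most $\epsilon k+\frac34(1+\epsilon)<1$, and so has the same sign. For $W\in\mathcal K$ this gives $f(W,x+\Delta)=g(W,x)^\top(x+\Delta)$, and both formulas follow. ∎

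Thus tight relaxations penalize the norm of a sum, in which neurons can cancel, while IBP penalizes the sum of the norms.

Next we collect the concentration bounds. Let $X$ have rows $x_i$, and let $b(x)=\frac1m\sum_rA_r(x)w_r(0)$. Let $\beta=\mathbb E\,\sigma(w_r(0)^\top x)\in[\frac12,k]$, which does not depend on $x\in\mathcal Q$.

**Lemma 2.** *With high probability the following hold, where $\theta=C\sqrt{\log d/n}$.*

*(i) For all $x\in\mathcal Q$, $\ |\frac1m\sum_rA_r(x)-\frac12|\le C/d$, and both $\|g_0(x)\|_2$ and $|x^\top g_0(x)|$ are at most $C\sqrt d$. Each coordinate lies in at most $2km/d$ of the sets $J_r$.*

*(ii) For all $i$, $\ \|g_0(x_i)\|_2\le C\sqrt{\log d}$ and $\|b(x_i)-\beta x_i/d\|_2\le C\sqrt{\log d/m}$.*

*(iii) $\|XX^\top-dI\|_2\le C\sqrt{nd}$.*

*(iv) For all $r$, $\ \|\frac1n\sum_iA_r(x_i)y_ix_i-\frac12e_1\|_\infty\le\theta$.*

*(v) For every $W\in\mathbb R^{m\times d}$, with $S(W)=\frac1m\sum_ra_rw_{r1}$,*
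$$\Big|\frac1{n\sqrt m}\sum_i\underline u(W,x_i)-\frac12\big(S(W)-\epsilon\|W\|_{\rm av}\big)\Big|\le\theta\|W\|_{\rm av}.$$

Taking $C_0$ large makes $\theta$ smaller than any prescribed constant. Both convergence proofs use the following consequence of (1) and (2).

**Lemma 3.** *Suppose a flow satisfies (2), and $\|\dot W\|_F\ge\bar p/4$ almost everywhere on $[t',t]\subseteq[0,T_1]$. Then*
$$\|W(t)-W(t')\|_F\le8nL(t')+8\sqrt d+1.$$
*If also $t\ge t'+256n^2L(t')$, then all training examples are certified at time $t$, and for the hinge loss $L(t)=0$.*

### 4.2 Training with Tight Relaxations

Define $\phi_i(W)=y_ix_i^\top g(W,x_i)-\epsilon\|g(W,x_i)\|_1$ for all $W$. By Lemma 1, every tight loss agrees on $\mathcal K$ with the convex function $F=\frac1n\sum_i\ell(\phi_i)$. Cancellation between neurons provides a direction that memorizes the training set robustly.

**Lemma 4.** *On the event of Lemma 2, some $U$ with $\|U\|_F=1$ satisfies $\phi_i(U)\ge\gamma:=c\sqrt{d/n}$ for all $i$.*

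A unit step along the label coordinate gains margin at most $1$, which is much less than $\gamma$. The flow therefore fits the data after moving only a short distance.

**Lemma 5.** *On the event of Lemma 2, the flow of $F$ stays in $\mathcal K$ on $[0,T_1]$ and satisfies $\|W(t)-W(0)\|_F\le R:=C\sqrt{n\log d}$ there. On $[T_0,T_1]$ it certifies all training examples, and for the hinge loss $F=0$.*

Since $R=o(\sqrt d)$, this movement is too small to remove the sensitivity of the initial network at unseen points.

**Lemma 6.** *With high probability, all $W\in\mathcal K$ with $\|W-W(0)\|_F\le R$ have true robust accuracy $o(1)$ at radius $\epsilon/100$, uniformly in $W$.*

### 4.3 Training with IBP

All IBP margins start near $-\epsilon k\sqrt m/2$, so every $p_i$ is almost $1$. While this lasts, the penalty in (3) outweighs the averaged noise and keeps each neuron supported on $I_r$. The next lemma shows that all margins rise at almost the same speed, so this phase lasts until training is nearly complete. Put
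$$h_0=\frac{(1-\epsilon)^2+k\epsilon^2}{4},\qquad \delta=C\sqrt{\frac{\log d}{nd}}.$$
The range of $n$ gives $1/d=o(\delta)$ and $n\delta=o(1)$.

**Lemma 7.** *There is a deterministic $\bar h=h_0+o(1)$ such that, with high probability, $|\frac1n\sum_jH_{ij}-\bar h|\le\delta$ for all $i$.*

Let $\tau_0=\epsilon k/(2h_0)<1/4$. We will show that IBP training ends near the matrix $W^\star$ with rows
$$w_r^\star=\lambda w_r(0)+\nu a_re_1,\qquad \lambda=1-\frac{\epsilon\tau_0}2,\qquad \nu=\frac{(1-\epsilon)\tau_0}2 .$$
These definitions give $W^\star\in\mathcal K$ and $\lambda k+\nu=\nu/\epsilon$.

**Lemma 8.** *On the events of Lemmas 2 and 7, there is a time $t_1\le\sqrt m/4$ at which:*

- *each $w_r(t_1)$ is supported on $I_r$, and $\|w_r(t_1)-w_r(0)\|_1\le1/4$;*
- *all $\underline u_i$ are negative, and $\overline L(t_1)\le6\delta\sqrt m$;*
- *$\|W(t_1)-W^\star\|_{\rm av}\le C\theta+o(1)$.*

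After $t_1$, the examples receive unequal weights, and some neurons may lose their sparsity or become unstable. However, too little loss remains for this to matter.

**Lemma 9.** *On the same events, $\|W(t)-W(t_1)\|_{\rm av}\le C\theta+o(1)$ for all $t\in[t_1,T_1]$. On $[T_0,T_1]$, IBP certifies all training examples, and for the hinge loss $\overline L=0$.*

### 4.4 Proving the Main Theorem

By Lemmas 1 and 5, the flow of every tight relaxation coincides with that of $F$ on $[0,T_1]$. Part (a) now follows from Lemmas 5 and 9, and part (c) from Lemmas 5 and 6.

For part (b), Lemma 2(i) gives $\|g_0(x)\|_1\le Cd=o(\sqrt m)$ for all $x\in\mathcal Q$. Hence
$$\frac{g(W^\star,x)}{\sqrt m}=\frac{\lambda g_0(x)}{\sqrt m}+\frac\nu m\sum_rA_r(x)\,e_1$$
is within $o(1)$ of $\frac\nu2e_1$ in $\ell_1$ norm. Since $\|w_r^\star\|_1\le\nu/\epsilon$, (4) gives, uniformly on $\mathcal Q$,
$$\frac{\tilde u_\epsilon(W^\star,x)}{\sqrt m}\ge\frac{(1-\epsilon)\nu}2-o(1),\qquad \frac{\underline u_{0.99\epsilon}(W^\star,x)}{\sqrt m}\ge\frac\nu{200}-o(1).$$
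By their definitions, both normalized margins are $(1+\epsilon)$-Lipschitz in $W$ for the norm $\|\cdot\|_{\rm av}$, on all of $\mathbb R^{m\times d}$. Lemmas 8 and 9 give $\|W(t)-W^\star\|_{\rm av}\le C\theta+o(1)$ on $[T_0,T_1]$. Choose $C_0$ so that this is below $\nu/400$. Then both margins of $W(t)$ are positive on all of $\mathcal Q$, which proves (b).

Finally, by (2) a flow that reaches zero loss is constant afterwards. ∎

## 5 Gaussian Initialization

The sparse initialization makes tight relaxations exact at a constant radius. We now show that the paradox also occurs with $w_r(0)\sim N(0,I)$, in the regime of polynomially small radii. The signs $a_r$ remain uniform.

Some neurons are now unstable, so we use gradient descent and describe the relaxations in more detail. Call $\mathcal R$ *standard* if it has the following two properties for $x\in\mathcal Q$.

- **(R1)** $|u^{\mathcal R}-\tilde u|\le\frac C{\sqrt m}\sum_{r\text{ unstable}}\epsilon\|w_r\|_1$.
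- **(R2)** Row $r$ of its gradient is $a_ry\,v_r/\sqrt m$. For a stable neuron, $v_r=\mathbb 1(w_r^\top x>0)(x+\Delta_r)$ with $\|\Delta_r\|_\infty\le\epsilon$. For an unstable neuron, $\|v_r\|_\infty\le C$.

All the tight relaxations named in Section 3.2 are standard (Appendix B.1). IBP satisfies (R2) but not (R1).

**Theorem 2.** *Let $y$ be a uniform sign. Let the first $q=\lceil d^{2/3}\rceil$ coordinates of $x$ equal $y$, and let the others be independent uniform signs. Take $1\le n\le d^{1/4}$ i.i.d. examples, $m=d^4$ and $\epsilon=d^{-2}$. Run gradient descent from Gaussian initialization, with the logistic loss and step size $1/d$. At every step $t\in[d,e^{\sqrt d}]$:*

*(a) IBP training has expected true robust accuracy $1-o(1)$ at radius $\epsilon$.*

*(b) Training with a standard relaxation certifies all training examples with high probability, but its expected clean test accuracy is at most $1/2+o(1)$.*

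The proof is in Appendix B.2. The term $\epsilon\sqrt m$ acts differently here. It forces IBP to learn a function large enough to dominate the random initial function, whereas the other methods stop too early to do so.

## 6 Conclusion

We proved that IBP training can outperform training with every tight relaxation, with an exponential gap in sample size, even when each method minimizes its own loss. Removing the optimization difficulties of tight relaxations therefore cannot remove the paradox in general.

These are separation results for specific distributions, with two-layer networks, a fixed output layer and no weight decay. The result at constant radius also uses a sparse initialization and balanced classes. It remains open whether that result holds for Gaussian initialization, and how much of the gap on image benchmarks is due to this effect.

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 2

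*(i), (ii).* For independent mean-zero vectors $z_1,\dots,z_m$ of norm at most $B$, McDiarmid's inequality gives
$$\Pr\Big(\Big\|\sum_rz_r\Big\|_2>B\sqrt m\,(1+s)\Big)\le e^{-s^2/2}.$$
Fix $x$. Then $\mathbb EA_r(x)=\frac12$, and both $a_rA_r(x)w_r(0)$ and $a_r\sigma(w_r(0)^\top x)$ have mean zero and norm at most $k$. By symmetry, the $d$ coordinates of $\mathbb E[A_r(x)w_r(0)]$ contribute equally to its inner product with $x$, which is $\beta$. Hence $\mathbb E\,b(x)=\beta x/d$.

For (i), take $s=2\sqrt d$ and a union bound over $\mathcal Q$, and use $\sqrt{d/m}\le1/d$. The bound on the supports is a Chernoff bound. For (ii), condition on the data and take $s=2\sqrt{\log d}$.

*(iii).* An $N\times n$ matrix $M$ of independent signs, with $n\le N$, satisfies $\|M^\top M-NI\|_2\le C\sqrt{nN}$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the transpose of the last $d-1$ columns of $X$. The first column changes the bound by at most $n+1$.

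*(iv).* Since the classes are balanced, the expectation of a training average equals the mean over $\mathcal Q$. The vector $yx$ is unchanged by $x\mapsto-x$, and $A_r(x)+A_r(-x)=1$. Thus $\mathbb E_x[A_r(x)yx]=\frac12\mathbb E_x[yx]=\frac12e_1$. Apply Hoeffding's inequality with a union bound over the $d$ coordinates and the at most $(2d)^k$ possible values of $w_r(0)$.

*(v).* By homogeneity, it suffices to treat one neuron $(a,w)$ with $\|w\|_1=1$. Put $z=w^\top x-ay\epsilon$. The neuron contributes $ay\,\sigma(z)$ at $x$ and $-ay\,\sigma(-z)$ at $-x$. These sum to $ay\,w^\top x-\epsilon$, so its mean contribution is $\frac12(aw^\top e_1-\epsilon)$.

The contribution at $x_i$ is a fixed 1-Lipschitz function of $w^\top x_i$. By symmetrization and contraction, the expected supremum over $w$ of either one-sided deviation is at most
$$\frac2n\,\mathbb E\Big\|\sum_i\varsigma_ix_i\Big\|_\infty\le2\sqrt{\frac{2\log(2d)}n},$$
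where the $\varsigma_i$ are independent signs. Changing one example changes the supremum by at most $2/n$. McDiarmid's inequality completes the proof. ∎

### A.2 Proof of Lemma 3

By (1), $\bar p\ge\frac12\min(1/n,L)$, so $\|\dot W\|_F\ge\frac18\min(1/n,L)$. While $L>0$, (2) gives
$$\|\dot W\|_F=\frac{-\dot L}{\|\dot W\|_F}\le-8\dot L\,\Big(n+\frac{\mathbb 1(L<1/n)}L\Big).$$
The length traveled while $L\ge1/T_1$ is therefore at most $8nL(t')+8\log T_1$. By Cauchy–Schwarz and (2), the length traveled afterwards is at most $\sqrt{T_1\cdot T_1^{-1}}=1$.

While $L\ge1/(2n)$, we have $\dot L\le-1/(256n^2)$. Once $L\le1/(2n)$, each example has loss at most $\frac12<\ell(0)$ and is certified. For the hinge loss, $L>0$ implies $\bar p\ge1/n$, so the same rate holds until $L=0$. ∎

### A.3 Proof of Lemma 4

Let $Y=\mathrm{diag}(y_i)$ and $Q=X^\top YX$. Let $V$ have rows $a_rQw_r(0)/\sqrt m$, so that $g(V,x)=Qb(x)$. Lemma 2(iii) gives $\|X\|_2\le C\sqrt d$. Since $\|Xw_r(0)\|_2\le k\sqrt n$, we get $\|V\|_F\le C\sqrt{nd}$. Moreover,
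$$Qx_i=d\,y_ix_i+X^\top Y(XX^\top-dI)e_i .$$
By Lemma 2(ii) and (iii),
$$\|g(V,x_i)-\beta y_ix_i\|_2\le C\sqrt n+Cd\sqrt{\log d/m}\le C\sqrt n .$$
Hence $\phi_i(V)\ge\beta(1-\epsilon)d-C\sqrt{nd}\ge d/4$. Take $U=V/\|V\|_F$. ∎

### A.4 Proof of Lemma 5

Each $\phi_i$ is concave and positively homogeneous, hence superadditive. Every supergradient $G$ of $\phi_i$ at $W$ therefore satisfies
$$\langle G,U\rangle\ge\phi_i(W+U)-\phi_i(W)\ge\gamma .$$
The rows of $G$ have $\ell_1$ norm at most $2d/\sqrt m$. So along the flow of $F$,
$$\langle\dot W,U\rangle\ge\gamma\bar p,\qquad \|\dot w_r\|_1\le\frac{2d\,\bar p}{\sqrt m}\le\frac{2d}{\gamma\sqrt m}\langle\dot W,U\rangle. \tag{5}$$

Lemma 2(ii) gives $|\phi_i(W(0))|\le C\sqrt{d\log d}$. Let $\bar W=W(0)+R_0U$ with $R_0=C\sqrt{n\log d}$. For a large enough constant, $\phi_i(\bar W)\ge\sqrt d$ for all $i$, and so $F(\bar W)\le1/T_1$. By convexity,
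$$\frac d{dt}\|W-\bar W\|_F^2\le2\big(F(\bar W)-F(W)\big)\le\frac2{T_1}.$$
Thus $\|W(t)-W(0)\|_F\le3R_0=:R$ on $[0,T_1]$. Integrating (5) gives
$$\|w_r(t)-w_r(0)\|_1\le\frac{2dR}{\gamma\sqrt m}\le\frac{Cn\sqrt{\log d}}d=o(1),$$
so the flow stays in $\mathcal K$.

Finally, (5) gives $\|\dot W\|_F\ge\gamma\bar p\ge\bar p$. Also $256n^2F(W(0))\le Cn^2\sqrt{d\log d}\le T_0$. Lemma 3 with $t'=0$ completes the proof. ∎

### A.5 Proof of Lemma 6

*Step 1: initial gradients at different points are far apart.* Fix $x,x'\in\mathcal Q$ that differ in at least $d/3$ coordinates, and let $N=g_0(x)-g_0(x')$. Coordinate $N_j$ is $m^{-1/2}$ times a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$. Each is nonzero with probability
$$\pi_j=\Pr\big(j\in J_r,\ A_r(x)\ne A_r(x')\big)\le k/d .$$
If $x$ and $x'$ differ on all of $J_r$, then $A_r(x)\ne A_r(x')$. This has probability at least $4^{-k}$, so $\sum_j\pi_j\ge k4^{-k}$.

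We have $\mathbb EN_j^2=\pi_j$ and $\mathbb EN_j^4\le3\pi_j^2+\pi_j/m\le4k\pi_j/d$. For $\pi_j>0$, Hölder's inequality gives
$$\mathbb E|N_j|\ge\frac{(\mathbb EN_j^2)^{3/2}}{(\mathbb EN_j^4)^{1/2}}\ge\pi_j\sqrt{\frac d{4k}} .$$
Hence $\mathbb E\|N\|_1\ge8c_1\sqrt d$, with $c_1=4^{-k}/16$.

Resampling one neuron changes $\|N\|_1$ by at most $2k/\sqrt m$. Its variance is thus at most $2k^2$ by the Efron–Stein inequality, and Chebyshev's inequality gives $\Pr(\|N\|_1\le4c_1\sqrt d)=O(1/d)$. All but an exponentially small fraction of pairs differ in at least $d/3$ coordinates. By Markov's inequality, with high probability over the initialization,
$$\Pr_{x,x'}\big(\|g_0(x)-g_0(x')\|_1\le4c_1\sqrt d\big)\le d^{-1/2}.$$
For any vector $v$, two points of the set $\{x:\|g_0(x)+v\|_1\le2c_1\sqrt d\}$ form such a pair. Therefore
$$\Pr_x\big(\|g_0(x)+v\|_1\le2c_1\sqrt d\big)\le d^{-1/4}\quad\text{for every }v\in\mathbb R^d. \tag{6}$$
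Markov's inequality also gives $\mathbb E_xf(W(0),x)^2\le\sqrt d$ with high probability, since the mean of this quantity is at most $k^2$.

*Step 2: a short displacement cannot cancel them.* Work on these events and that of Lemma 2(i). Let $Z=W-W(0)$ have rows $z_r$. Then $g(W,x)=g_0(x)+v+\xi(x)$, where
$$v=\frac1{2\sqrt m}\sum_ra_rz_r,\qquad \xi(x)=\frac1{\sqrt m}\sum_ra_r\big(A_r(x)-\tfrac12\big)z_r .$$
For uniform $x$, the variables $A_r(x)-\frac12$ have mean zero, and two of them are independent if their supports are disjoint. Each $J_r$ meets at most $2k^2m/d$ supports. Hence
$$\mathbb E_x\|\xi(x)\|_1^2\le\frac d{4m}\sum_{r,r':\,J_r\cap J_{r'}\ne\emptyset}\|z_r\|_2\|z_{r'}\|_2\le k^2R^2=o(d).$$
Also $|f(W,x)-f(W(0),x)|\le\|Zx\|_2$, so $\mathbb E_xf(W,x)^2\le2\sqrt d+2R^2=o(d)$.

Let $\rho=\epsilon/100$. By (6) and Markov's inequality, all but an $o(1)$ fraction of points satisfy $\|g(W,x)\|_1\ge c_1\sqrt d$ and $|f(W,x)|\le\rho c_1\sqrt d/2$. At these points, (4) gives $\tilde u_\rho(W,x)<0$. ∎

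### A.6 Proof of Lemma 7

Let $h(x,x')=\mathbb E\langle\psi_r(x),\psi_r(x')\rangle$, with the expectation over the neuron. By Hoeffding's inequality, $|H_{ij}-h(x_i,x_j)|\le C\sqrt{\log d/m}=o(\delta)$ for all $i,j$, with high probability. It remains to treat $h$.

List $J_r$ in random order. Let $\chi_1,\dots,\chi_k$ be the products of the corresponding coordinates of $w_r(0)$ and $x$, and define $\chi_l'$ in the same way from $x'$. If $1\notin J_r$, averaging over $a_r$ gives
$$\mathbb E_{a_r}\langle\psi_r(x),\psi_r(x')\rangle=\mathbb 1\Big(\sum_l\chi_l>0\Big)\mathbb 1\Big(\sum_l\chi'_l>0\Big)\Big[4h_0+yy'\sum_l\chi_l\chi_l'\Big].$$
The event $1\in J_r$ has probability $O(1/d)$. Sampling the $k$ positions with replacement, each with a fresh sign, changes the law of $(\chi,\chi')$ by $O(1/d)$ in total variation.

With replacement, the pairs $(\chi_l,\chi_l')$ are independent. In each pair, $\chi_l$ is a uniform sign independent of $\chi_l\chi'_l$, which has mean $x^\top x'/d$. So $(\chi,\chi')$ is within $C(|x^\top x'|+1)/d$ of uniform in total variation. Under the uniform law, $\mathbb E[\chi_1\mathbb 1(\sum_l\chi_l>0)]=\beta/k$. Therefore
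$$h(x,x')=h_0+\frac{\beta^2}kyy'+\eta(x,x'),\qquad |\eta(x,x')|\le\frac{C(|x^\top x'|+1)}d. \tag{7}$$

Next, $h(Dx,Dx')=h(x,x')$ for every diagonal sign matrix $D$. Indeed, the map $(a_r,w_r(0))\mapsto(D_{11}a_r,Dw_r(0))$ preserves the law of the neuron, and the feature $\psi_r$ of the new neuron at $Dx$ is $D\psi_r(x)$. Each example has $n/2-1$ others in its own class and $n/2$ in the opposite class. So
$$\bar h=\mathbb E\Big[\frac1n\sum_jh(x_i,x_j)\,\Big|\,x_i\Big]$$
depends on neither $i$ nor $x_i$. By (7) and $\sum_jy_j=0$, we have $\bar h=h_0+O(1/n+d^{-1/2})$.

Given $x_i$, the variables $\eta(x_i,x_j)$ for $j\ne i$ are independent, and by (7) they have sub-Gaussian norm $O(d^{-1/2})$. The sub-Gaussian Hoeffding inequality and a union bound over $i$ give the deviation bound $C\sqrt{\log d/(nd)}$. ∎

### A.7 Proof of Lemma 8

Write $\tau=t/\sqrt m$. Set $\tau_1=(\epsilon k/2-4\delta)/\bar h$ and $t_1=\tau_1\sqrt m$. Then $\tau_1=\tau_0+o(1)\le1/4$. By (4) and Lemma 2(i),
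$$\underline u_i(0)/\sqrt m=-\epsilon k/2+O(1/d).$$

Let $T\le t_1$ be maximal such that, on $[0,T)$, $W\in\mathcal K$ and all $\underline u_i<-\delta\sqrt m$. On this interval $A_{ri}=A_r(x_i)$, and (1) gives $p_i\ge1-\zeta$ with $\zeta=e^{-\sqrt d}$.

*Supports and signs.* For $j\notin I_r$, (3) and Lemma 2(iv) give
$$\frac12\frac d{dt}w_{rj}^2\le\frac{|w_{rj}|}{\sqrt m}\Big(\theta+\zeta-\epsilon\big(\tfrac12-\theta-\zeta\big)\Big)\le0,$$
provided $\theta\le\epsilon/4$. So $w_{rj}$ stays zero. The coordinates in $J_r$ keep their signs because $W\in\mathcal K$. If $1\notin J_r$, then $a_r\dot w_{r1}\ge(1-\epsilon)(\frac12-\theta-\zeta)/\sqrt m>0$. Thus $\mathrm{sign}(w_r)=s_r$ on $(0,T)$.

*Dynamics.* It follows that $\underline u_i=m^{-1/2}\sum_r\langle\psi_r(x_i),w_r\rangle$, and that almost everywhere
$$\dot w_r=\frac1{n\sqrt m}\sum_ip_i\psi_r(x_i),\qquad \frac{d\underline u_i}{dt}=\frac1n\sum_jH_{ij}p_j .$$
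We integrate these using Lemma 2(iv), Lemma 7 and $|H_{ij}|\le4(k+1)$. For $t\le T$,
$$\Big\|w_r(t)-w_r(0)-\frac\tau2(a_re_1-\epsilon s_r)\Big\|_1\le(k+1)(\theta+\zeta),\qquad \Big|\frac{\underline u_i(t)}{\sqrt m}+\frac{\epsilon k}2-\tau\bar h\Big|\le\delta. \tag{8}$$
Since $\frac\tau2(1+\epsilon(k+1))\le0.15$, each neuron has moved by at most $1/4$ when $\theta$ is small. Also $\underline u_i(t)\le-3\delta\sqrt m$. Neither condition defining $T$ can therefore fail at $T$, and so $T=t_1$.

At $t_1$, (8) gives $-5\delta\le\underline u_i/\sqrt m\le-3\delta$. Hence $\overline L(t_1)\le1+5\delta\sqrt m\le6\delta\sqrt m$. If $1\notin J_r$, then $w_r(0)+\frac{\tau_0}2(a_re_1-\epsilon s_r)=w_r^\star$. The other neurons form a fraction at most $2k/d$, and each is within $O(1)$ of $w_r^\star$. So (8) also gives the last claim. ∎

### A.8 Proof of Lemma 9

Let $Z=W(t)-W(t_1)$ have rows $z_r$. Let $T$ be the first time in $[t_1,T_1]$ with $\|Z\|_{\rm av}=1/20$, or $T_1$ if there is none. Consider $t\in[t_1,T]$.

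*Frobenius norm.* At most $m/10$ rows have $\|z_r\|_1\ge1/2$. All other neurons are frozen, by Lemma 8. Lemmas 1 and 2(i) then give $\sum_rA_{ri}\ge m/3$ for each $i$. Since the first coordinate of $y_ix_i$ is $1$, (3) yields
$$\frac{\|\dot W\|_F}{\sqrt m}\ge\frac d{dt}S(W)\ge\frac{1-\epsilon}{nm\sqrt m}\sum_{i,r}p_iA_{ri}\ge\frac{0.3\,\bar p}{\sqrt m}.$$
So Lemma 3 applies, and
$$\kappa:=\frac{\|Z\|_F}{\sqrt m}\le48n\delta+\frac{8\sqrt d+1}{\sqrt m}=o(1).$$

*Average $\ell_1$ norm.* The mean of the $\underline u_i/\sqrt m$ is negative at time $t_1$. At time $t$ it is at least $-\overline L(t)/\sqrt m\ge-6\delta$, by (1) and (2). Both $W(t)$ and $W(t_1)$ have $\|\cdot\|_{\rm av}\le k+1$. Applying Lemma 2(v) at both times and subtracting gives
$$\epsilon\big(\|W(t)\|_{\rm av}-\|W(t_1)\|_{\rm av}\big)\le S(Z)+12\delta+4(k+1)\theta ,$$
where $S(Z)\le\kappa$. Since $w_r(t_1)$ is supported on $I_r$ and $|I_r|\le k+1$,
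$$\|w_r(t)\|_1\ge\|w_r(t_1)\|_1+\|z_r\|_1-2\sqrt{k+1}\,\|z_r\|_2 .$$
Averaging over $r$, we obtain
$$\|Z\|_{\rm av}\le\frac{\kappa+12\delta+4(k+1)\theta}\epsilon+2\sqrt{k+1}\,\kappa\le C\theta+o(1).$$
For large $C_0$ this is below $1/20$, so $T=T_1$. Finally, $t_1+256n^2\cdot6\delta\sqrt m\le T_0$, and Lemma 3 gives the remaining claims. ∎

## Appendix B: Proofs for Gaussian Initialization

### B.1 The Named Relaxations Are Standard

For neuron $r$, write $\alpha=w_r^\top x$, $z=w_r^\top\Delta$ and $\varrho=\epsilon\|w_r\|_1$. On a two-layer network, each named tight relaxation computes
$$\min_{\|\Delta\|_\infty\le\epsilon}\frac1{\sqrt m}\sum_rya_r\,\sigma_r(\alpha,z,\varrho).$$
For a stable neuron, $\sigma_r=\sigma(\alpha+z)$. For an unstable neuron, $\sigma_r$ is one of
$$0,\qquad\alpha+z,\qquad\sigma(\alpha+z),\qquad\alpha+\varrho,\qquad\frac{(\alpha+\varrho)(z+\varrho)}{2\varrho},\qquad\frac{(\alpha+\varrho)(\alpha+z)}{2\varrho}.$$
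When $|\alpha|,|z|\le\varrho$, each of these is at most $2\varrho$ in absolute value, which gives (R1).

As usual, the gradient is taken at a minimizing $\Delta$, with the choice of formula held fixed and any subgradient used at a kink. All partial derivatives of the listed functions are at most $2$ in absolute value, which gives (R2).

### B.2 Proof of Theorem 2

Let $(x_0,y_0)$ be a fresh test example, and let $i,j$ range over $\{0,\dots,n\}$. Define $A_r$ and $g_0$ from the Gaussian initialization, and let $\omega_{ij}=\frac1m\sum_rA_r(x_i)A_r(x_j)$. Sub-Gaussian tail bounds give, with high probability:

- $y_iy_jx_i^\top x_j\in[q/2,2q]$ for $i\ne j$;
- $\omega_{ij}\ge1/5$ for all $i,j$, because distinct inputs are nearly orthogonal;
- $\|w_r(0)\|_1\in[2d/3,2d]$ for all $r$;
- $|f(W(0),x_j)|\le C\sqrt{d\log d}$ for all $j$.

Let $B=\{r:\min_j|w_r(0)^\top x_j|\le d^{-0.9}\}$. We have $\mathbb E|B|\le(n+1)d^{-1.4}m$ and $\mathbb E\|g_0(x_j)\|_1\le d$. By Markov's inequality, we may also assume that $|B|\le m/d$ and that $\epsilon\|g_0(x_j)\|_1\le1$ for all $j$.

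*Linearization.* Consider any method satisfying (R2). For $i\ge1$, let $\Theta_i=\frac1{nd}\sum_{t'<t}p_i(t')$, and let $\Theta=\sum_{i\ge1}\Theta_i$. Suppose $\Theta\le1$. Then every neuron has moved by at most $Cd/\sqrt m=C/d$ in $\ell_1$ norm. Over the $\epsilon$-box around $x_j$, its pre-activation has stayed within $O(1/d)$ of $w_r(0)^\top x_j$.

Each $r\notin B$ has therefore stayed stable at all $x_j$, with its initial activation states. By (R2),
$$w_r=w_r(0)+\frac{a_r}{\sqrt m}\sum_{i\ge1}\Theta_iy_iA_r(x_i)(x_i+\Delta_{ri}),\qquad\|\Delta_{ri}\|_\infty\le\epsilon ,$$
and the output of the neuron at $x_j+\Delta$ is $A_r(x_j)w_r^\top(x_j+\Delta)$.

Using the same expressions for $r\in B$, with $\Delta_{ri}=0$, changes $f$ by $O(|B|/(d\sqrt m))=O(1)$. The terms containing $\Delta$ or $\Delta_{ri}$ contribute at most $\epsilon\|g_0(x_j)\|_1+3\epsilon d=O(1)$. Hence, uniformly over $\|\Delta\|_\infty\le\epsilon$,
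$$y_jf(W(t),x_j+\Delta)=\Lambda_j+O(1),\qquad \Lambda_j=y_jf(W(0),x_j)+\sum_{i\ge1}\Theta_iK_{ij}. \tag{9}$$
Here $K_{ij}=\omega_{ij}y_iy_jx_i^\top x_j$ lies in $[q/10,2q]$ for $i\ne j$, and in $[d/5,d]$ for $i=j$.

*Part (a).* While $\Theta\le1$, at least $m/6$ neurons are stably active at each training example, and each has $\|w_r\|_1\ge d/2$. So the IBP margin is below the clean margin by at least $\epsilon\sqrt m\,d/12=d/12$. By (9), while $\Theta\le1/20$,
$$\underline u_i\le C\sqrt{d\log d}+d\Theta-d/12<0 .$$
Then every $p_i\ge1/2$, so $\Theta$ grows by between $1/(2d)$ and $1/d$ per step. Within $d$ steps it reaches $(1/20,1]$. At that step, (9) gives
$$\tilde u(W,x_0)\ge q/200-C\sqrt{d\log d}>0 .$$

This margin never decreases afterwards. Every IBP step adds to $a_rw_r$ a nonnegative combination of vectors $y_i(x_i+\Delta')$ with $\|\Delta'\|_\infty\le\epsilon$. Each such vector has inner product at least $q/2-3\epsilon d>0$ with $y_0(x_0+\Delta)$. The contribution $y_0a_r\sigma(w_r^\top(x_0+\Delta))$ is a nondecreasing function of $y_0a_rw_r^\top(x_0+\Delta)$, so it can only grow. Thus $x_0$ is robustly classified at all steps $t\ge d$ with high probability, which proves (a).

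*Part (b).* While $\Theta\le1$, all neurons that are unstable at a training example lie in $B$. By (R1) and (9),
$$u^{\mathcal R}(W,x_i)=\Lambda_i+O(1)\ge d\Theta_i/5-C\sqrt{d\log d}.$$
Once $\Theta_i\ge C'\sqrt{\log d/d}$ for a suitable constant $C'$, we have $p_i\le e^{-\sqrt d}$. By induction on $t\le e^{\sqrt d}$, it follows that $\Theta_i\le C'\sqrt{\log d/d}+2/d$. Hence $\Theta=O(d^{-1/4}\sqrt{\log d})$, and (9) holds throughout.

Each $\Lambda_i$ is nondecreasing. While it is below a given constant, $p_i\ge c$, and $\Lambda_i$ gains at least $c/(5n)$ per step. After $O(n\sqrt{d\log d})\le d$ steps it exceeds the $O(1)$ error, and example $i$ stays certified.

At the test point, (9) gives
$$|f(W(t),x_0)-f(W(0),x_0)|\le2q\Theta+O(1)=O\big(d^{5/12}\sqrt{\log d}\big)=o(\sqrt d).$$
By the central limit theorem, $y_0f(W(0),x_0)/\sqrt d$ converges in law to $N(0,\frac12)$. The probability that $x_0$ is classified correctly is therefore at most $\frac12+o(1)$. ∎
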